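# A short proof of the expansion of the cross-validated log likelihood for Gaussian spectral density matrix models

Claude

*Autonomous unpublished manuscript*

Matsuda, Yajima and Tong (2006) showed that the cross-validated log likelihood (CVLL) of a correct spectral density matrix model is, up to a smaller remainder, a model-free term plus a multiple of the model's asymptotic mean integrated squared error. We give a short, self-contained proof. The setting is theirs: a zero-mean Gaussian series with a positive definite, twice continuously differentiable spectral density matrix, a bandwidth of order strictly between $n^{1/2}$ and $n^{3/4}$, and a root-$n$ consistent parameter estimator. The function describing the model needs two continuous derivatives instead of three. One change of measure makes the periodogram ordinates exactly independent, after which neither cumulants nor uniform convergence rates are needed. We also give short proofs of their other two theorems, on possibly incorrect models and on graphical models.

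*Keywords:* contiguity; cross-validation; graphical model; model selection; periodogram; spectral density matrix; Whittle measure

## 1. Introduction

Consider a stationary $r$-variate time series $\{X_t\}$ with spectral density matrix (sdm) $f(\lambda)$. Independence of subseries, separability, time reversibility and conditional independence can each be expressed, for Gaussian series, by an equation

$$f(\lambda)=G(\theta,f(\lambda)),\qquad -\pi\le\lambda\le\pi, \tag{1}$$

where $G$ is a known matrix-valued function and the finite-dimensional parameter $\theta$ may be absent. Matsuda, Yajima and Tong (2006), hereafter MYT, call (1) an sdm model and choose among such models by the cross-validated log likelihood (CVLL). Their main result, Theorem 2 below, shows that the CVLL ranks correct models by their asymptotic mean integrated squared error.

Frequency domain cross-validation was developed earlier for bandwidth selection; see Hurvich (1985), Beltrão and Bloomfield (1987) and Robinson (1991). Its analysis is hard because the omitted periodogram ordinate is not independent of the retained ones. For Gaussian white noise it is independent of them, and the cross terms in the expansion then have mean zero, as Hsieh and Hurvich (2026) note for a local version of the criterion. MYT control the dependence by four quoted lemmas on moments and cumulants, a uniform convergence rate from Matsuda and Yajima (2004, Proposition 1) and the product formula for cumulants (Brillinger 1981, Theorem 2.3.2). They write out the cross term for $r=1$ and scalar $\theta$.

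Our aim is to prove the theorem, for every $r$, with none of these tools. The theorem concerns convergence in probability, so the law of the data may be replaced by any law with the same asymptotically negligible events. We use a law under which the ordinates are independent. What is left is one Taylor expansion and the variances of sums of $m$-dependent or orthogonal terms.

This law is the Whittle measure. Its contiguity to the true law, and the use of contiguity to transfer asymptotic results, are due to Choudhuri, Ghosal and Roy (2004). Meier, Kirch and Meyer (2020) treat multivariate series, and Golubev, Nussbaum and Zhou (2010) make a related comparison of Toeplitz and circulant covariance matrices. We prove the version we need directly, by the standard device of bounding a Kullback–Leibler divergence. The theorems, and the splitting of the CVLL into a discrepancy and a cross term, belong to MYT. Our contribution is the shorter route, which we have not seen used for the CVLL.

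Sections 2–4 recall the criterion and state the three theorems with their original numbers. Section 5 comments on the method. Section 6 proves two lemmas, and Section 7 deduces the theorems.

## 2. The CVLL criterion

The entries of a matrix $A$ and of its inverse are written $A_{ab}$ and $A^{ab}$. We use $A^*$ for the conjugate transpose, $|A|$ for the Euclidean norm and $\mathbf 1$ for the identity matrix. The sdm is $2\pi$-periodic and is normalized by

$$\Gamma(h):=\operatorname{cov}(X_{t+h},X_t)=\int_{-\pi}^{\pi}e^{ih\lambda}f(\lambda)\,d\lambda .$$

Given $X_1,\dots,X_n$, put $N=[n/2]$ and, for every integer $j$,

$$\lambda_j=\frac{2\pi j}{n},\qquad f_j=f(\lambda_j),\qquad W_j=(2\pi n)^{-1/2}\sum_{t=1}^nX_te^{-it\lambda_j},\qquad I_j=W_jW_j^*.$$

Unless otherwise indicated, sums and maxima run over $1\le j\le N$ and $|k|\le m/2$, where $m$ is the bandwidth. With weights $w_k$, the smoothed periodogram and its leave-one-out version are

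$$\hat f_j=\frac{\sum_kw_kI_{j+k}}{\sum_kw_k},\qquad \tilde f_j=\frac{\sum_{k\ne0}w_kI_{j+k}}{\sum_{k\ne0}w_k}. \tag{2}$$

The function $G(\theta,y)$ takes Hermitian matrices $y$ to Hermitian matrices. For an estimator $\hat\theta=\hat\theta(X_1,\dots,X_n)$, put $\hat g_j=G(\hat\theta,\hat f_j)$ and $\tilde g_j=G(\hat\theta,\tilde f_j)$.

**Definition 1 (Cross-validated log likelihood).**

$$\mathrm{CVLL}(G)=\sum_j\{\log\det\tilde g_j+\operatorname{tr}(I_j\tilde g_j^{-1})\}.$$

In each theorem below, all the $\tilde g_j$ are positive definite with probability tending to one. The value given to the CVLL otherwise is immaterial.

## 3. Asymptotic properties of the CVLL

A model is *correct* (in category II, in the terminology of MYT) if (1) holds for some $\theta$. We use the following assumptions.

**Assumption 1.** $\{X_t\}$ is a zero-mean stationary Gaussian process in $\mathbb R^r$.

**Assumption 2.** $f(\lambda)$ is positive definite for every $\lambda$.

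**Assumption 3.** The periodic function $f$ is twice continuously differentiable on $[-\pi,\pi]$.

**Assumption 4.** $m/n^{1/2}\to\infty$, $m/n^{3/4}\to0$ and $w_k=u(k/m)$, where $u$ is positive, continuous and even on $[-1/2,1/2]$.

**Assumption 5.** If there is a parameter, then $\hat\theta-\theta_0=O_p(n^{-1/2})$ for some $\theta_0$. If the model is correct, (1) holds with $\theta=\theta_0$.

**Remark 1.** MYT write the bandwidth condition as $m=O(n^\beta)$ with $1/2<\beta<3/4$, and use it as an exact order. Assumption 4 contains that range, and Remark 2 covers smaller bandwidths. The zero mean is implicit in their paper. Smoothness of $G$ is needed only near the compact curve $\{(\theta_0,f(\lambda)):|\lambda|\le\pi\}$.

**Theorem 1.** *Under Assumptions 1–5, suppose that $G$ is continuous and that $g(\lambda)=G(\theta_0,f(\lambda))$ is positive definite for every $\lambda$. Then*

$$\mathrm{CVLL}(G)=\sum_j(\log\det f_j+r)+n\,\mathrm{KL}(f,g)+o_p(n),$$

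*where*

$$\mathrm{KL}(f,g)=\frac1{2\pi}\int_0^\pi\{\operatorname{tr}(fg^{-1})-r-\log\det(fg^{-1})\}\,d\lambda .$$

All correct models have $\mathrm{KL}(f,g)=0$. They are compared through the following quantity.

**Definition 2 (Asymptotic mean integrated squared error).** For a correct model,

$$\mathrm{AMISE}(G)=\operatorname*{plim}_{n\to\infty}\ \frac mn\sum_j\operatorname{tr}\big[\{(\hat g_j-f_j)f_j^{-1}\}^2\big].$$

Let $H_\lambda$ be the derivative of $y\mapsto G(\theta_0,y)$ at $f(\lambda)$. It is a real-linear map on Hermitian matrices, so it has a unique complex-linear extension to all matrices:

$$H_\lambda(A)_{ab}=\sum_{\alpha,\beta=1}^rh_{ab,\alpha\beta}(\lambda)A_{\alpha\beta}.$$

Thus $h_{ab,\alpha\beta}(\lambda)$ is $\partial G_{ab}/\partial y_{\alpha\beta}$ at $(\theta_0,f(\lambda))$. The main theorem is as follows.

**Theorem 2.** *Under Assumptions 1–5, suppose that the model is correct and that $G$ is twice continuously differentiable in $(\theta,y)$. Then $\mathrm{AMISE}(G)$ exists,*

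$$\mathrm{CVLL}(G)=\sum_j\{\log\det f_j+\operatorname{tr}(I_jf_j^{-1})\}+\frac{n}{2m}\,\mathrm{AMISE}(G)+o_p\Big(\frac nm\Big), \tag{3}$$

*and*

$$\mathrm{AMISE}(G)=\frac{C_u}{2\pi}\int_0^\pi\psi(\lambda)\,d\lambda,\qquad \psi=\sum_{\alpha,\beta,\gamma,\nu=1}^r\mu_{\alpha\beta\gamma\nu}\,f_{\alpha\nu}f_{\gamma\beta}, \tag{4}$$

*where*

$$C_u=\frac{\int_{-1/2}^{1/2}u(x)^2\,dx}{\big(\int_{-1/2}^{1/2}u(x)\,dx\big)^2},\qquad \mu_{\alpha\beta\gamma\nu}=\sum_{a,b,e_1,e_2=1}^rh_{ae_1,\alpha\beta}\,h_{be_2,\gamma\nu}\,f^{e_1b}f^{e_2a}.$$

## 4. Application to graphical models

Let $V=\{1,\dots,r\}$, and let $E\subset V\times V$ be symmetric and contain the diagonal. The graphical model $(V,E)$ requires $f^{ab}(\lambda)=0$ for all $\lambda$ and all $(a,b)\notin E$ (Dahlhaus 2000). It is described by covariance selection (Dempster 1972): $G(y)$ is the positive definite matrix $g$ satisfying

$$g_{ab}=y_{ab}\ \text{ for }(a,b)\in E,\qquad g^{ab}=0\ \text{ for }(a,b)\notin E. \tag{5}$$

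We need this map only near $f(\lambda)$, where its existence, uniqueness and smoothness are checked in Section 7.

**Theorem 3.** *Under Assumptions 1–4, if the graphical model $(V,E)$ is correct, then*

$$\mathrm{AMISE}(G)=\frac{C_u(r^2-2M_E)}2,\qquad M_E=\#\{(a,b)\notin E:a<b\}.$$

## 5. Concluding remarks

All the dependence between frequencies is dealt with once, in Lemma 1, which involves neither the model nor the smoother. The two bandwidth limits then have simple roles. The lower limit makes a fourth moment bound sufficient for uniform consistency, and the upper limit makes the bias negligible.

The method has two limitations. Lemma 1 relies on Gaussianity, and it transfers statements in probability but not expansions of expectations. Neither affects the theorems above.

## 6. Lemmas

Let $P_n$ be the law of $(X_1,\dots,X_n)$. The letter $K$ denotes constants that do not depend on $n$ or on any running index, and $O(\cdot)$ bounds are uniform in the same sense.

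**Lemma 1.** *Under Assumptions 1–3, there are zero-mean Gaussian laws $Q_n$ for $(X_1,\dots,X_n)$ with the following properties.*

(i) *Under $Q_n$, the vectors $W_0,\dots,W_N$ are independent and $\mathbb EW_jW_j^*=f_j$. Moreover $\mathbb EW_jW_j^{\mathrm T}=0$ for $0<j<n/2$.*

(ii) *For any events $A_n$, $P_n(A_n)\to0$ if and only if $Q_n(A_n)\to0$.*

**Proof.** Since $f(-\pi)=f(\pi)$, two integrations by parts give $|\Gamma(h)|\le Kh^{-2}$ for $h\neq0$. Hence the Fourier series of $f$ converges absolutely, and substituting it gives

$$c(h):=\frac{2\pi}n\sum_{j=1}^ne^{ih\lambda_j}f_j=\sum_{l\in\mathbb Z}\Gamma(h+ln).$$

The law $P_n$ has covariance matrix $T=(\Gamma(s-t))_{s,t=1}^n$. Let $C=(c(s-t))_{s,t=1}^n$, which is also real and symmetric. For $x=(x_1,\dots,x_n)\in\mathbb R^{nr}$ and $\hat x(\lambda)=\sum_tx_te^{-it\lambda}$,

$$x^{\mathrm T}Tx=\int_{-\pi}^\pi\hat x^*f\hat x\,d\lambda,\qquad x^{\mathrm T}Cx=\frac{2\pi}n\sum_{j=1}^n(\hat x^*f\hat x)(\lambda_j).$$

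By Parseval's identity both are at least $2\pi\kappa|x|^2$, where $\kappa>0$ is a lower bound for the eigenvalues of $f$. So $T^{-1}$ and $C^{-1}$ have bounded operator norms. Take $Q_n=\mathcal N(0,C)$.

(i) Under $Q_n$, orthogonality of the discrete exponentials shows that $\mathbb EW_jW_l^*$ equals $f_j$ if $j\equiv l\pmod n$ and is zero otherwise. The $W_j$ are jointly Gaussian and $\overline{W_l}=W_{-l}$, so (i) follows.

(ii) For $|h|<n$ and $l\ne0$ we have $|h+ln|\ge|l|(n-|h|)$, so $|c(h)-\Gamma(h)|\le K(n-|h|)^{-2}$. Lag $h$ occurs in $n-|h|$ blocks, and therefore

$$|T-C|^2\le K\sum_{|h|<n}(n-|h|)^{-3}=O(1).$$

Let $p$ and $\tilde p$ be the densities of $P_n$ and $Q_n$. Since $\log(p/\tilde p)$ is a constant plus $\frac12x^{\mathrm T}(C^{-1}-T^{-1})x$,

$$J_n:=\int(p-\tilde p)\log\frac p{\tilde p}=\frac12\operatorname{tr}\{(T-C)C^{-1}(T-C)T^{-1}\}\le K|T-C|^2=O(1).$$

The integrand is non-negative. For $M\ge2$ it is at least $\frac12p\log M$ on the set $\{p>M\tilde p\}$. Hence

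$$P_n(A_n)\le MQ_n(A_n)+2J_n/\log M .$$

If $Q_n(A_n)\to0$, let $n\to\infty$ and then $M\to\infty$ to obtain $P_n(A_n)\to0$. The converse follows by symmetry. ∎

By (ii), $o_p$ statements mean the same under $P_n$ and $Q_n$. So do $O_p$ statements, because $Y_n=O_p(1)$ exactly when $Y_n/M_n=o_p(1)$ for every sequence $M_n\to\infty$. In particular Assumption 5 holds under $Q_n$, and it suffices to prove the theorems under $Q_n$. **From now on all probabilities and expectations refer to $Q_n$.**

Put $\varepsilon_j=I_j-f_j$. By (i), the matrices $\varepsilon_0,\dots,\varepsilon_N$ are independent and centred, with bounded moments of each order. The formula for Gaussian fourth moments gives

$$\mathbb E\,\varepsilon_{j,\alpha\beta}\,\varepsilon_{j,\gamma\nu}=f_{j,\alpha\nu}f_{j,\gamma\beta},\qquad 0<j<n/2. \tag{6}$$

For an integer $l$, let $\iota(l)$ be the index in $\{0,\dots,N\}$ with $l\equiv\pm\iota(l)\pmod n$. Then $\varepsilon_l$ is $\varepsilon_{\iota(l)}$ or its complex conjugate. Call $j$ *interior* if $0<j+k<n/2$ for all $|k|\le m/2$. Only $O(m)$ of the indices $1,\dots,N$ are not interior.

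We treat both estimators in (2) together by writing either as $\sum_kv_kI_{j+k}$. In both cases Assumption 4 gives

$$v_k=v_{-k},\qquad\sum_kv_k=1,\qquad0\le v_k\le K/m,\qquad m\sum_kv_k^2\to C_u, \tag{7}$$

and $v_0=0$ in the leave-one-out case. The estimator equals $f_j+d_j+\eta_j$, with bias and noise

$$d_j=\sum_kv_k(f_{j+k}-f_j),\qquad\eta_j=\sum_kv_k\varepsilon_{j+k}.$$

Finally, put $\tau=\hat\theta-\theta_0$ (zero if there is no parameter) and $s_j=|\tau|+|d_j|$.

**Lemma 2.** *Under Assumptions 1–5, for either choice of weights:*

(i) $\mathbb E|\eta_j|^4=O(m^{-2})$ *and* $\sum_j|d_j|^2=o(n/m)$;

(ii) $\max_j(s_j+|\eta_j|)=o_p(1)$;

(iii) $\sum_j(1+|\varepsilon_j|)|\eta_j|^2=O_p(n/m)$ *and* $\sum_j(1+|\varepsilon_j|)s_j^2=o_p(n/m)$.

**Proof.** (i) Group the terms of $\eta_j$ by the value of $\iota(j+k)$. Each group has at most two terms. So every real coordinate of $\eta_j$ is a sum of at most $m+1$ independent centred variables $Y_l$ with $\mathbb EY_l^4=O(m^{-4})$. Its fourth moment is at most $\sum\mathbb EY_l^4+3(\sum\mathbb EY_l^2)^2=O(m^{-2})$.

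Since $f$ is Lipschitz, $d_j=O(m/n)$ for all $j$. For interior $j$, Taylor's formula and $v_k=v_{-k}$ give $d_j=O(m^2/n^2)$. Thus $\sum_j|d_j|^2=O(m^3/n^2+m^4/n^3)=o(n/m)$.

(ii) We have $\mathbb E\max_j|\eta_j|^4=O(n/m^2)\to0$ and $\max_js_j\le|\tau|+O(m/n)$.

(iii) By (i) and the Cauchy–Schwarz inequality,

$$\mathbb E\{(1+|\varepsilon_j|)|\eta_j|^2\}=O(1/m), \tag{8}$$

which gives the first claim. For the second, $|\tau|^2\sum_j(1+|\varepsilon_j|)=O_p(1)$, while $\sum_j(1+|\varepsilon_j|)|d_j|^2$ has expectation $o(n/m)$. ∎

**Remark 2.** Apart from ensuring $m\to\infty$, the condition $m/n^{1/2}\to\infty$ is used in this paper only for (ii). It can be weakened to $m/\log n\to\infty$. Indeed, the $\varepsilon_l$ have a uniformly bounded exponential moment, so for each $t>0$ Bernstein's inequality gives $Q_n(|\eta_j|>t)\le Ke^{-c_tm}$ with $c_t>0$. A union bound then gives (ii).

## 7. Proofs of theorems

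**Proof of Theorem 1.** Put $g_j=g(\lambda_j)$. Lemma 2(ii) and uniform continuity give $\max_j|\tilde g_j-g_j|=o_p(1)$. Since $\sum_j|I_j|=O_p(n)$,

$$\mathrm{CVLL}(G)=\sum_j\{\log\det g_j+\operatorname{tr}(f_jg_j^{-1})\}+\sum_j\operatorname{tr}(\varepsilon_jg_j^{-1})+o_p(n).$$

The second sum has mean zero and variance $O(n)$. Subtracting $\sum_j(\log\det f_j+r)$ from the first leaves $n$ times a Riemann sum for $\mathrm{KL}(f,g)$. ∎

**Proof of Theorem 2.** *Step 1: Taylor expansion.* For fixed $\lambda$ write $f=f(\lambda)$, $g=G(\theta,y)$ and $\delta=(g-f)f^{-1}$. Consider the following functions of $(\theta,y)$:

$$\phi_1=\operatorname{tr}(\delta^2),\qquad\phi_2=\log\det(gf^{-1})+\operatorname{tr}(fg^{-1})-r,\qquad\phi_3=g^{-1}-f^{-1}.$$

Let $\ell_n$ be the sum on the right of (3). With $\lambda=\lambda_j$, the $j$th summand in Definition 2 is $\phi_1$ at $(\hat\theta,\hat f_j)$. The $j$th summand of $\mathrm{CVLL}(G)-\ell_n$ is $\phi_2+\operatorname{tr}(\varepsilon_j\phi_3)$ at $(\hat\theta,\tilde f_j)$.

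Since the model is correct, $\delta$ and all three functions vanish at $(\theta_0,f)$. Also

$$\phi_2=\log\det(\mathbf 1+\delta)+\operatorname{tr}\{(\mathbf 1+\delta)^{-1}\}-r=\tfrac12\operatorname{tr}(\delta^2)+O(|\delta|^3).$$

So the second-order Taylor polynomials of $\phi_1$ and $2\phi_2$ at $(\theta_0,f)$ are one and the same quadratic form. Its value at the increment $(0,A)$ is

$$q_\lambda(A):=\operatorname{tr}\big[\{H_\lambda(A)f^{-1}\}^2\big]=\sum_{\alpha,\beta,\gamma,\nu}\mu_{\alpha\beta\gamma\nu}(\lambda)A_{\alpha\beta}A_{\gamma\nu}. \tag{9}$$

On a small compact neighbourhood of the curve $\{(\theta_0,f(\lambda))\}$, the derivatives of $\phi_1,\phi_2,\phi_3$ up to order two are bounded and uniformly continuous in $(\theta,y,\lambda)$. We expand at $(\theta_0,f_j)$ with the increment $(\tau,d_j+\eta_j)$, which is uniformly $o_p(1)$ by Lemma 2(ii). In the quadratic terms we keep only the part $(0,\eta_j)$ of the increment. This gives

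$$\phi_1=q_{\lambda_j}(\eta_j)+R_{1j},\qquad\phi_2=\tfrac12q_{\lambda_j}(\eta_j)+R_{2j},\qquad\phi_3=L_j(\tau,d_j+\eta_j)+B_j(\eta_j)+R_{3j}.$$

Here $L_j$ is linear and $B_j$ is homogeneous quadratic, both with bounded non-random coefficients. With probability tending to one,

$$|R_{aj}|\le\rho_n|\eta_j|^2+Ks_j(s_j+|\eta_j|),\qquad a=1,2,3,\quad 1\le j\le N,$$

where $\rho_n=o_p(1)$ comes from the modulus of continuity of the second derivatives. Lemma 2(iii) and the Cauchy–Schwarz inequality give $\sum_j(1+|\varepsilon_j|)|R_{aj}|=o_p(n/m)$.

Define

$$S_1=\sum_jq_{\lambda_j}(\eta_j),\qquad S_2=\sum_j\operatorname{tr}\{\varepsilon_jB_j(\eta_j)\},\qquad S_3=\sum_j\operatorname{tr}\{\varepsilon_jL_j(\tau,d_j+\eta_j)\}.$$

Up to $o_p(n/m)$, the sum in Definition 2 is $S_1$ with the full weights, and $\mathrm{CVLL}(G)-\ell_n$ is $\frac12S_1+S_2+S_3$ with the leave-one-out weights. It therefore suffices to prove that

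$$\frac mnS_1\to\frac{C_u}{2\pi}\int_0^\pi\psi(\lambda)\,d\lambda\quad\text{in probability} \tag{10}$$

for both choices of weights, and that $S_2$ and $S_3$ are $o_p(n/m)$ when $v_0=0$.

*Step 2: the sums $S_1$ and $S_2$.* By (8), the $O(m)$ non-interior indices contribute $O_p(1)$ to either sum.

For interior $j$, the summands of $S_1$ have second moment $O(m^{-2})$ by Lemma 2(i). When $v_0=0$, $\varepsilon_j$ is independent of $\eta_j$, so the summands of $S_2$ have mean zero and second moment $O(m^{-2})$. In either sum, interior summands whose indices differ by more than $m$ are independent. The interior part of either sum thus has variance $O(n\cdot m\cdot m^{-2})=O(n/m)$, and so equals its mean up to $o_p(n/m)$.

This proves $S_2=o_p(n/m)$. For $S_1$, independence, (6), (7) and (9) give, uniformly in interior $j$,

$$\mathbb Eq_{\lambda_j}(\eta_j)=\sum_kv_k^2\sum_{\alpha,\beta,\gamma,\nu}\mu_{\alpha\beta\gamma\nu}(\lambda_j)f_{j+k,\alpha\nu}f_{j+k,\gamma\beta}=\frac{C_u\psi(\lambda_j)+o(1)}m.$$

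The function $\psi$ is continuous and the $\lambda_j$ have spacing $2\pi/n$, so summing over $j$ gives (10).

*Step 3: the sum $S_3$, with $v_0=0$.* Write

$$S_3=\sum_j\operatorname{tr}\{\varepsilon_jL_j(\tau,0)\}+\sum_j\operatorname{tr}\{\varepsilon_jL_j(0,d_j)\}+\sum_j\sum_{k\ne0}U_{jk},$$

where $U_{jk}=v_k\operatorname{tr}\{\varepsilon_jL_j(0,\varepsilon_{j+k})\}$ satisfies $\mathbb E|U_{jk}|^2=O(m^{-2})$.

The first sum is the inner product of $\tau$ with a sum of $N$ independent centred vectors of bounded variance, so it is $O_p(1)$. The second has mean zero and variance $O(\sum_j|d_j|^2)=o(n/m)$.

In the third sum, $\iota(j+k)=j$ requires $2j+k\equiv0\pmod n$. This holds for at most one $j$ for each $k$, so these terms contribute $O_p(1)$. Every other $U_{jk}$ is real-bilinear in the two independent centred matrices indexed by the pair $\{j,\iota(j+k)\}$. Two terms with different pairs are orthogonal, as one sees by first integrating over a matrix that occurs in only one of them. Each pair arises from at most four choices of $(j,k)$. The sum of these terms therefore has second moment at most

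$$4\sum_j\sum_{k\ne0}\mathbb E|U_{jk}|^2=O(n/m).$$

Hence $S_3=O_p\{(n/m)^{1/2}\}=o_p(n/m)$. This proves (3) and (4) under $Q_n$, and by Lemma 1(ii) under $P_n$. ∎

**Proof of Theorem 3.** We use the familiar idea that maximum likelihood fitting is, to first order, an orthogonal projection in the Fisher metric (see, for example, Amari 1985). Let $\mathcal S$ be the space of Hermitian matrices vanishing outside $E$, which has real dimension $r^2-2M_E$. Let $\Pi$ set the entries outside $E$ to zero. Then (5) says that $\Pi g=\Pi y$ and $g^{-1}\in\mathcal S$.

Two positive definite solutions $g_1,g_2$ must coincide, since

$$0=\operatorname{tr}\{(g_1-g_2)(g_2^{-1}-g_1^{-1})\}=|g_1^{-1/2}(g_1-g_2)g_2^{-1/2}|^2 .$$

Fix $f=f(\lambda)$, so that $f^{-1}\in\mathcal S$. On $\mathcal S$, the map $B\mapsto\Pi(B^{-1})$ has derivative $D\mapsto-\Pi(fDf)$ at $f^{-1}$. This derivative is invertible, because $\operatorname{tr}\{D\,\Pi(fDf)\}=|f^{1/2}Df^{1/2}|^2$ for $D\in\mathcal S$. By the inverse function theorem $G$ exists and is smooth near $f$, so Theorem 2 applies.

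Give the Hermitian matrices the inner product $\langle A,B\rangle=\operatorname{tr}(Af^{-1}Bf^{-1})$. Differentiating (5) shows that $\Pi H_\lambda(A)=\Pi A$ and $H_\lambda(A)\in f\mathcal Sf$. For $B\in\mathcal S$ it follows that

$$\langle A-H_\lambda(A),fBf\rangle=\operatorname{tr}[\{A-H_\lambda(A)\}B]=0 .$$

So $H_\lambda$ is the orthogonal projection onto $f\mathcal Sf$.

Let $\varepsilon=WW^*-f$, where $W$ is centred complex Gaussian with $\mathbb EWW^*=f$ and $\mathbb EWW^{\mathrm T}=0$. Formula (6) gives $\mathbb E\langle\varepsilon,A\rangle^2=\langle A,A\rangle$ for every Hermitian $A$. Using (6) and (9), and expanding in an orthonormal basis of $f\mathcal Sf$, we obtain

$$\psi(\lambda)=\mathbb E\langle H_\lambda(\varepsilon),H_\lambda(\varepsilon)\rangle=\dim\mathcal S=r^2-2M_E .$$

Substitution in (4) completes the proof. ∎
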